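\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\xbm{{\bm{x}}}
\def\bbm{{\bm{b}}}
\def\dbm{{\bm{d}}}
\def\ebm{{\bm{e}}}
\def\ubm{{\bm{u}}}
\def\vbm{{\bm{v}}}
\def\thetabm{{\bm{\theta}}}
\def\xbar{{\overline{\bm{x}}}}
\def\bbar{{\overline{\bm{b}}}}
\def\Dsf{{\mathsf{D}}}
\def\Hsf{{\mathsf{H}}}
\def\Tsf{{\mathsf{T}}}
\def\That{{\widehat{\mathsf{T}}}}
\def\Ttil{{\widetilde{\mathsf{T}}}}
\def\ghat{{\widehat{g}}}
\def\gtil{{\widetilde{g}}}

\title{A Pathwise Convergence Proof for\\ Online Deep Equilibrium Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online Deep Equilibrium RED (ODER) learns an image prior by running two fixed-point iterations, a forward pass and a backward pass, on random minibatches of $w$ measurements. Liu, Xu, Gan, Shoushtari, and Kamilov proved that it reaches approximate stationary points of the full-batch training loss. Their proof goes through a stochastic convergence theorem for each pass and four lemmas. We prove their main theorem from one scalar recursion and one descent inequality, both valid for every outcome of the sampling. The argument uses no conditioning inside the passes, no independence between the minibatches of a training step, and no bound on the intermediate iterates. It also reduces the minibatch error term from $O(1/\sqrt{w})$ to $O(1/w)$.
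\end{abstract}

\section{Introduction}

\emph{Regularization by Denoising (RED)}~\cite{Romano} reconstructs an image as the fixed point of an operator built from a measurement model and a denoiser. \emph{Deep Equilibrium Models (DEQ)}~\cite{Bai} make it possible to train the denoiser by differentiating that fixed point~\cite{Gilton}, at a cost that grows with the number of measurements. Liu \emph{et al.}~\cite{Liu} introduced \emph{Online Deep Equilibrium RED (ODER)}, in which each iteration reads only $w$ randomly chosen blocks of measurements. Their main result~\cite[Theorem~3]{Liu} concerns $T$ steps of \emph{stochastic gradient descent (SGD)} with learning rate $\beta$, and bounds the gradient of the full-batch loss $\ell$ by
\begin{equation}
\label{Eq:Original}
\frac{1}{T}\sum_{t=0}^{T-1}\E\left[\|\nabla\ell(\thetabm^t)\|^2\right]\leq\frac{2(\ell(\thetabm^0)-\ell(\thetabm^\ast))}{\beta T}+\frac{C_1}{\sqrt{w}}+\beta C_2 ,
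\end{equation}
with constants that do not depend on $T$ or $w$.

This paper gives a short proof of~\eqref{Eq:Original}, with $C_1/w$ in place of $C_1/\sqrt{w}$. It rests on two observations. First, the assumptions of~\cite{Liu} make \emph{every} minibatch operator a contraction, and not just their mean. The sampling error can therefore be measured at the exact fixed point, which does not depend on the minibatches. Second, the resulting inequalities are deterministic, so a potential function may refer to the \emph{last} forward iterate. One such potential covers both passes, and its final value bounds the error in the gradient.

The complete proof is in Supplement~\ref{Sup:Proof}. Supplement~\ref{Sup:Details} settles two points about how the hypotheses of~\cite{Liu} are to be read.

\section{Background}

\textbf{Analysis of ODER.} The only proof of~\eqref{Eq:Original} that we know is the one in~\cite{Liu}. It contracts with the full-batch operator and measures the noise at the current random iterate. Conditioning at every iteration gives a first-moment theorem for the forward pass, which feeds into a second theorem for the backward pass. An assumed bound on all iterates then converts first moments into second moments. Finally, the error and the variance of an auxiliary gradient, averaged over the training set, are estimated separately.

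\medskip\noindent
\textbf{Bilevel optimization.} DEQ training is a bilevel problem. Deterministic error bounds for implicit differentiation appear in~\cite{Pedregosa,Grazzi20}, and stochastic algorithms related to ODER are analyzed in~\cite{GhadimiWang,Ji,Grazzi21,Grazzi23}. The closest setting is that of Grazzi, Pontil, and Salzo~\cite{Grazzi21,Grazzi23}, who only require the mean operator to contract. The analysis in~\cite{Grazzi21} splits the mean squared gradient error into a bias and two variance terms, bounds each by its own theorem, and inserts convergence rates for two independent stochastic solvers. Mean squared errors inversely proportional to the number of samples are known in that literature, so the order $1/w$ is the expected one.

The closest technique is that of Iutzeler, Pauwels, and Vaiter~\cite{Iutzeler}, who differentiate the iterates of SGD. They assume that each sampled function is strongly convex, control the noise only at the solution, and share samples between the iterates and their derivatives. Their proof applies a mean-square analysis of inexact SGD to each of the two sequences in turn, using a filtration and an almost sure bound on the derivatives.

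\medskip\noindent
\textbf{Borrowed ideas.} Our contraction estimate is the calculation of~\cite[Theorem~1]{Gilton} and~\cite[Lemma~1]{Liu}, applied to a minibatch, and the splitting~\eqref{Eq:Output} of the gradient error is the one used in~\cite{Liu}. Comparing random contractions at a fixed reference point is classical~\cite{Diaconis}, as is measuring SGD noise at the solution~\cite{Moulines}. Weighted sums of forward and backward errors serve as Lyapunov functions in~\cite{Arbel,Dagreou}. Our descent inequality is a form of the standard one for biased SGD~\cite{Ajalloeian}; see~\cite{Salehi} for inexact SGD in bilevel imaging. What we add is the reduction of both passes to a single deterministic recursion.

\section{Online Deep Equilibrium Method}

We recall the algorithm of~\cite{Liu}. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\Hsf$ denotes the Hessian. Each training sample $j\in\{1,\dots,p\}$ comes with a label $\xbm^\ast\in\R^n$, an initialization $\xbm^0\in\R^n$, and a data-fidelity term $g=\frac1b\sum_{i=1}^b g_i$. We omit $j$ from the notation where possible. Given a prior $\Dsf_\thetabm:\R^n\to\R^n$ with weights $\thetabm$ and parameters $\gamma,\tau>0$, the RED operator is
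\begin{equation}
\label{Eq:RED}
\Tsf(\xbm)=\xbm-\gamma\big(\nabla g(\xbm)+\tau(\xbm-\Dsf_\thetabm(\xbm))\big).
\end{equation}
A \emph{minibatch} $\ghat$ is the average of $w$ of the functions $g_i$, drawn uniformly with replacement.

\subsection{Forward Pass}

Let $\That_k$ be the operator~\eqref{Eq:RED} with a minibatch $\ghat_k$ in place of $g$. The forward iterates and their full-batch target are
\begin{equation}
\label{Eq:Forward}
\xbm^k=\That_k(\xbm^{k-1})\quad(1\leq k\leq K),\qquad\qquad \xbar=\Tsf(\xbar).
\end{equation}

\subsection{Backward Pass}

Define $\Ttil_k$ in the same way from minibatches $\gtil_1,\dots,\gtil_K$. With $\bbm^0=\bm{0}$, the backward iterates and their target are
\begin{equation}
\label{Eq:Backward}
\bbm^k=\nabla_\xbm\Ttil_k(\xbm^K)^\top\bbm^{k-1}+\xbm^K-\xbm^\ast\quad(1\leq k\leq K),\qquad
\bbar=\nabla_\xbm\Tsf(\xbar)^\top\bbar+\xbar-\xbm^\ast .
\end{equation}

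\subsection{ODER Learning}

The training loss is $\ell=\frac1p\sum_j\ell_j$, where $\ell_j(\thetabm)=\frac12\|\xbar_j(\thetabm)-\xbm^\ast_j\|^2$. All the operators above have the same derivative in $\thetabm$, namely $\gamma\tau\nabla_\thetabm\Dsf_\thetabm$. The ODER gradient $\vbm$, and the exact gradient obtained by differentiating $\xbar=\Tsf(\xbar)$, are thus
\begin{equation}
\label{Eq:Gradients}
\vbm=\gamma\tau\,\nabla_\thetabm\Dsf_\thetabm(\xbm^K)^\top\bbm^K,\qquad\qquad
\nabla\ell_j(\thetabm)=\gamma\tau\,\nabla_\thetabm\Dsf_\thetabm(\xbar)^\top\bbar .
\end{equation}
Training starts from a fixed $\thetabm^0$. Step $t$ draws a uniform index $j_t$ independently of the past, computes $\vbm^t$ for this sample at $\thetabm^t$, and sets
\[
\thetabm^{t+1}=\thetabm^t-\beta\vbm^t .
\]
The $2K$ minibatches of step $t$ are drawn independently of $(\thetabm^t,j_t)$. We allow them to depend on one another; for instance, they may all coincide. Every random variable takes finitely many values, so all expectations exist.

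\section{Theoretical Analysis}

We number the assumptions as in~\cite{Liu} and keep only the parts that we use. Their constants are uniform in $\thetabm$ and $j$.

\begin{assumption}
\label{As:Data}
The functions $g_i$ are convex and $C^2$, and the maps $\nabla g_i$ and $\Hsf g_i$ are $\lambda$-Lipschitz.
\end{assumption}

\begin{assumption}
\label{As:Prior}
The map $(\thetabm,\xbm)\mapsto\Dsf_\thetabm(\xbm)$ is $C^1$, $\alpha$-Lipschitz in $\thetabm$, and $\kappa$-Lipschitz in $\xbm$ with $\kappa<1$. The Jacobians $\nabla_\xbm\Dsf_\thetabm$ and $\nabla_\thetabm\Dsf_\thetabm$ are $\alpha$-Lipschitz in $\xbm$.
\end{assumption}

As in~\cite{Liu}, we take $0<\gamma<1/(\lambda+\tau)$. Every minibatch satisfies $0\preceq\Hsf\ghat\preceq\lambda\bm{I}$, so the symmetric matrix $(1-\gamma\tau)\bm{I}-\gamma\Hsf\ghat$ has its eigenvalues in $[0,1-\gamma\tau]$. The corresponding operator therefore satisfies, for all $\xbm$,
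\begin{equation}
\label{Eq:Contraction}
\|\nabla_\xbm\That(\xbm)\|=\|(1-\gamma\tau)\bm{I}-\gamma\Hsf\ghat(\xbm)+\gamma\tau\nabla_\xbm\Dsf_\thetabm(\xbm)\|\leq\eta:=1-\gamma\tau(1-\kappa)<1 .
\end{equation}
The same bound holds for $\Tsf$. Hence $\xbar$ and $\bbar$ exist and are unique, and the implicit function theorem justifies the formula for $\nabla\ell_j$ in~\eqref{Eq:Gradients}.

\begin{assumption}
\label{As:Start}
Both passes start within distance $R>0$ of their targets: $\|\xbm^0-\xbar\|\leq R$ and $\|\bbm^0-\bbar\|=\|\bbar\|\leq R$.
\end{assumption}

In~\cite{Liu} these bounds are imposed on all the iterates. The range printed there is $1\leq k\leq K$, but the proofs use $k=0$ as well, and we read the assumption accordingly. Supplement~\ref{Sup:Start} shows that~\eqref{Eq:Original} is false if $k=0$ is left out.

\begin{assumption}
\label{As:Variance}
At the fixed point, $\E\|\nabla\ghat(\xbar)-\nabla g(\xbar)\|^2\leq\nu^2/w$ and $\E\|\Hsf\ghat(\xbar)-\Hsf g(\xbar)\|^2\leq\nu^2/w$.
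\end{assumption}

In~\cite{Liu} this is required at every $\xbm\in\R^n$. The difference matters for least-squares terms with unequal Hessians, whose gradient variance is unbounded over $\R^n$.

\begin{assumption}
\label{As:Smooth}
The loss $\ell$ attains its minimum at some $\thetabm^\ast$, and $\nabla\ell$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}
\label{As:Sample}
There is $\sigma>0$ with $\frac1p\sum_j\|\nabla\ell_j(\thetabm)-\nabla\ell(\thetabm)\|^2\leq\sigma^2$.
\end{assumption}

To state the result, set
\begin{equation}
\label{Eq:Constants}
M=\frac{1+\gamma(\lambda+\tau\alpha)R}{1-\eta},\qquad A=\gamma\tau\alpha\,(1+M+R),\qquad C=A\left(R+\frac{2\gamma\nu}{1-\eta}\right).
\end{equation}

\begin{theorem}
\label{Thm:Main}
Let Assumptions~\ref{As:Data}--\ref{As:Sample} hold, with $0<\gamma<1/(\lambda+\tau)$ and $0<\beta\leq1/L$. For all integers $T,K,w\geq1$ such that $\eta^K\leq1/\sqrt{w}$, the weights produced by ODER satisfy
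\[
\frac{1}{T}\sum_{t=0}^{T-1}\E\left[\|\nabla\ell(\thetabm^t)\|^2\right]\leq\frac{2(\ell(\thetabm^0)-\ell(\thetabm^\ast))}{\beta T}+\frac{2C^2}{w}+2\beta L\sigma^2 .
\]
\end{theorem}

Since $1/w\leq1/\sqrt{w}$, Theorem~\ref{Thm:Main} gives~\eqref{Eq:Original} with $C_1=2C^2$ and $C_2=2L\sigma^2$, over the same range of parameters as~\cite{Liu}. Neither constant depends on $T$, $K$, $w$, or $\beta$. The value obtained in~\cite{Liu} for $C_2$ is $4L\sigma^2$.

\section{Conclusion and Future Work}

The error of the ODER gradient is bounded, for every choice of minibatches, by a truncation term plus a discounted sum of sampling errors at one point. This bound takes the place of the two stochastic convergence theorems, the conversion between moments, and the auxiliary variance estimate in~\cite{Liu}. Like the original analysis, ours concerns plain fixed-point iterations. It would be useful to have a similar bound for the Nesterov and Anderson accelerations used in practice.

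\appendix
\section*{Supplementary Material}

Supplement~\ref{Sup:Proof} proves Theorem~\ref{Thm:Main} and does not rely on Supplement~\ref{Sup:Details}. It uses two textbook facts: Minkowski's inequality, and the bound
\begin{equation}
\label{Eq:Quadratic}
\ell(\thetabm')\leq\ell(\thetabm)+\nabla\ell(\thetabm)^\top(\thetabm'-\thetabm)+\tfrac{L}{2}\|\thetabm'-\thetabm\|^2
\end{equation}
for functions with $L$-Lipschitz gradient~\cite[Lemma~1.2.3]{Nesterov}. We denote the sampling errors at the fixed point by
\[
\xi_k=\|\nabla\ghat_k(\xbar)-\nabla g(\xbar)\|\qquad\text{and}\qquad\zeta_k=\|\Hsf\gtil_k(\xbar)-\Hsf g(\xbar)\| .
\]

\section{Proof of Theorem 1}
\label{Sup:Proof}

\begin{proof}
Fix $t$ and write $\vbm^t=\dbm+\ubm+\ebm$, where
\[
\dbm=\nabla\ell(\thetabm^t),\qquad\ubm=\nabla\ell_{j_t}(\thetabm^t)-\dbm,\qquad\ebm=\vbm^t-\nabla\ell_{j_t}(\thetabm^t).
\]
Since $j_t$ is uniform and independent of $\thetabm^t$, we have $\E[\dbm^\top\ubm]=0$, and $\E\|\ubm\|^2\leq\sigma^2$ by Assumption~\ref{As:Sample}. The point $\xbar$ is determined by $(\thetabm^t,j_t)$, so Assumption~\ref{As:Variance} bounds $\E[\xi_k^2]$ and $\E[\zeta_k^2]$ by $\nu^2/w$. Lemma~\ref{Lem:Pathwise} below and Minkowski's inequality give
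\[
\big(\E\|\ebm\|^2\big)^{1/2}\leq A\left(\eta^KR+\frac{2\gamma\nu}{(1-\eta)\sqrt{w}}\right)\leq\frac{C}{\sqrt{w}} .
\]
Put $s=\beta L\in(0,1]$. By~\eqref{Eq:Quadratic},
\begin{align*}
\frac{2}{\beta}\big(\ell(\thetabm^{t+1})-\ell(\thetabm^t)\big)
&\leq-2\dbm^\top\vbm^t+s\|\vbm^t\|^2\\
&=-(2-s)\|\dbm\|^2-2(1-s)\,\dbm^\top(\ubm+\ebm)+s\|\ubm+\ebm\|^2\\
&\leq-\|\dbm\|^2-2(1-s)\,\dbm^\top\ubm+2s\|\ubm\|^2+(1+s)\|\ebm\|^2,
\end{align*}
where the last line uses $-2\dbm^\top\ebm\leq\|\dbm\|^2+\|\ebm\|^2$ and $\|\ubm+\ebm\|^2\leq2\|\ubm\|^2+2\|\ebm\|^2$. Taking expectations, we find
\[
\E\|\nabla\ell(\thetabm^t)\|^2\leq\frac{2}{\beta}\,\E\big[\ell(\thetabm^t)-\ell(\thetabm^{t+1})\big]+\frac{2C^2}{w}+2\beta L\sigma^2 .
\]
Average over $0\leq t<T$ and use $\ell(\thetabm^T)\geq\ell(\thetabm^\ast)$.
\end{proof}

\subsection{Technical Lemma for the Proof of Theorem 1}

The lemma involves no probability.

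\begin{lemma}
\label{Lem:Pathwise}
Let Assumptions~\ref{As:Data}--\ref{As:Start} hold, with $0<\gamma<1/(\lambda+\tau)$. For all $\thetabm$, $j$, and $K\geq1$, and for every choice of the $2K$ minibatches,
\[
\|\vbm-\nabla\ell_j(\thetabm)\|\leq A\Big(\eta^KR+\gamma\sum_{k=1}^K\eta^{K-k}(\xi_k+\zeta_k)\Big).
\]
\end{lemma}

\begin{proof}
In each of~\eqref{Eq:Forward},~\eqref{Eq:Backward}, and~\eqref{Eq:Gradients}, subtract the right equation from the left one:
\begin{align*}
\xbm^k-\xbar&=\big[\That_k(\xbm^{k-1})-\That_k(\xbar)\big]+\big[\That_k(\xbar)-\Tsf(\xbar)\big],\\
\bbm^k-\bbar&=\nabla_\xbm\Ttil_k(\xbm^K)^\top(\bbm^{k-1}-\bbar)+\big[\nabla_\xbm\Ttil_k(\xbm^K)-\nabla_\xbm\Tsf(\xbar)\big]^\top\bbar+(\xbm^K-\xbar),\\
\vbm-\nabla\ell_j(\thetabm)&=\gamma\tau\nabla_\thetabm\Dsf_\thetabm(\xbm^K)^\top(\bbm^K-\bbar)+\gamma\tau\big[\nabla_\thetabm\Dsf_\thetabm(\xbm^K)-\nabla_\thetabm\Dsf_\thetabm(\xbar)\big]^\top\bbar .
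\end{align*}
The map $\nabla_\xbm\Ttil_k$ is $\gamma(\lambda+\tau\alpha)$-Lipschitz, so the bracket in the second line has norm at most $\gamma(\lambda+\tau\alpha)\|\xbm^K-\xbar\|+\gamma\zeta_k$. The map $\nabla_\thetabm\Dsf_\thetabm$ is $\alpha$-Lipschitz in $\xbm$ and has norm at most $\alpha$. Using~\eqref{Eq:Contraction}, $\|\bbar\|\leq R$, and the definition of $M$, we obtain
\begin{align}
\|\xbm^k-\xbar\|&\leq\eta\|\xbm^{k-1}-\xbar\|+\gamma\xi_k,\label{Eq:StepX}\\
\|\bbm^k-\bbar\|&\leq\eta\|\bbm^{k-1}-\bbar\|+\gamma R\zeta_k+(1-\eta)M\|\xbm^K-\xbar\|,\label{Eq:StepB}\\
\|\vbm-\nabla\ell_j(\thetabm)\|&\leq\gamma\tau\alpha\big(\|\bbm^K-\bbar\|+R\|\xbm^K-\xbar\|\big).\label{Eq:Output}
\end{align}
Consider the real numbers
\[
V_k=\|\bbm^k-\bbar\|+(M+R)\|\xbm^k-\xbar\|-M\|\xbm^K-\xbar\|,\qquad0\leq k\leq K .
\]
The right side of~\eqref{Eq:Output} equals $\gamma\tau\alpha V_K$, and $V_0\leq(1+M+R)R$ by Assumption~\ref{As:Start}. Add $(M+R)$ times~\eqref{Eq:StepX} to~\eqref{Eq:StepB} and subtract $M\|\xbm^K-\xbar\|$ from both sides. This gives
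\[
V_k\leq\eta V_{k-1}+\gamma(M+R)(\xi_k+\zeta_k).
\]
Iterating from $k=1$ to $K$ and multiplying by $\gamma\tau\alpha$ proves the lemma.
\end{proof}

\section{Additional Technical Details}
\label{Sup:Details}

\subsection{The Initial Points in Assumption 3}
\label{Sup:Start}

The following example satisfies the hypotheses of~\cite{Liu} with the iterate bounds imposed only for $1\leq k\leq K$, and it violates~\eqref{Eq:Original}. Take $n=b=2$, $p=1$, $\xbm^0=\xbm^\ast=\bm{0}$, $\lambda=\tau=1$, $\gamma=2/5$, a scalar weight $\theta$, and
\[
g_\pm(\xbm)=\tfrac12\big\|\xbm\mp(0,\tfrac{5\pi}{2})\big\|^2,\qquad
\Dsf_\theta(\xbm)=-\tfrac12\xbm+\tfrac52\big(f(x_2,\theta),0\big),\qquad
f(z,\theta)=\frac{\theta-(1-\cos z)\sin\theta}{10}.
\]
The first and second derivatives of $\Dsf$ are bounded, we may take $\kappa=3/4$, and the variance bounds hold on all of $\R^2$ with $\nu=5\pi/2$. Here $\Tsf(\xbm)=(f(x_2,\theta),0)$. Thus $\xbar=(\theta/10,0)$, $\nabla_\xbm\Tsf(\xbar)=\bm{0}$, $\bbar=\xbar$, and $\ell(\theta)=\theta^2/200$, so that $L=1/100$.

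For $K=w=1$ we get $\xbm^1=\bbm^1=(\theta/10,\pm\pi)$, which lies at distance $\pi$ from both targets for every $\theta$. The ODER gradient is $(1-2\cos\theta)\theta/100$. With $\beta=1/L$ the update is $\theta^{t+1}=2\theta^t\cos\theta^t$, and $\theta^0=2\pi$ gives $\theta^t=2^{t+1}\pi$. The left side of~\eqref{Eq:Original} is then unbounded in $T$.

\subsection{The Choice of $\eta$}

Our $\eta$ is the contraction factor computed in~\cite[Lemma~1]{Liu}. The statement of~\cite[Theorem~3]{Liu} does not specify $\eta$, and one could read it as any uniform Lipschitz constant $\eta\in(0,1)$ of the full-batch operator $\Tsf$. This may be smaller than the value in~\eqref{Eq:Contraction}.

The same recursion covers this reading under the full hypotheses of~\cite{Liu}: independent minibatches, variance bounds on all of $\R^n$, and iterate bounds for $0\leq k\leq K$. Replace the first two identities in the proof of Lemma~\ref{Lem:Pathwise} by the splittings used in~\cite{Liu},
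\begin{align*}
\xbm^k-\xbar&=\big[\Tsf(\xbm^{k-1})-\Tsf(\xbar)\big]+\big[\That_k(\xbm^{k-1})-\Tsf(\xbm^{k-1})\big],\\
\bbm^k-\bbar&=\nabla_\xbm\Tsf(\xbar)^\top(\bbm^{k-1}-\bbar)+\big[\nabla_\xbm\Ttil_k(\xbm^K)-\nabla_\xbm\Tsf(\xbar)\big]^\top\bbm^{k-1}+(\xbm^K-\xbar).
\end{align*}
Since $\|\bbm^{k-1}\|\leq2R$, inequalities~\eqref{Eq:StepX}--\eqref{Eq:Output} hold with $\xi_k$ evaluated at $\xbm^{k-1}$ and with $2R$ in place of $R$, both there and in~\eqref{Eq:Constants}. We still have $\E[\xi_k^2]\leq\nu^2/w$, because the indices of $\ghat_k$ are independent of $(j_t,\xbm^{k-1})$. The rest of Supplement~\ref{Sup:Proof} is unchanged.

\end{document}
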